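# Ground Hybrid Probabilistic Programs: Covers and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekhtyar, Dekhtyar and Subrahmanian showed that entailment from consistent ground Hybrid Probabilistic Programs (HPPs) is NP-complete once rule heads may contain three atoms. We give a short proof that uses no fixpoint theory. We write down the least model of a set of facts in terms of set covers, and check it directly against the definition of a model. As in the original, the upper bound holds for arbitrary probabilistic strategies whose composition functions are given by an oracle. Hardness holds whenever a standard strategy other than positive correlation is available. The same formula yields the known polynomial cases of entailment, and derivations with linearly many lines for consequences of consistent programs. It also corrects one earlier claim: under negative correlation, with annotations written in binary, consistency is co-NP-complete already for heads of two atoms.

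## 1 Introduction

The probabilities of two events do not determine the probability of their conjunction. If each has probability 1/2, the conjunction has probability 1/4 under independence, and may lie anywhere in $[0,1/2]$ if nothing is known. The Hybrid Probabilistic Programs of Dekhtyar and Subrahmanian [2] are logic programs in which every connective names the assumption to be used.

The main theorem of Dekhtyar, Dekhtyar and Subrahmanian [3, Theorem 4] says that entailment for these programs is NP-complete, even when heads have at most three atoms. Their upper bound has four layers:

- the characterization of models by an operator $T_P$;
- the convergence of $T_P$ in $2m$ steps on a program with $m$ clauses;
- the correctness of an algorithm for facts, which partitions the query into subformulas of heads;
- a nondeterministic simulation of the iterates of $T_P$.

The details are deferred to a report [4]. Our comparisons are with the argument as set out in [3]; we have not examined the report's proofs.

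This paper makes two contributions. First, we prove the theorem without the operator, the fixpoint theorem or the convergence bound. The key is to *cover* a formula by whole facts, which may overlap and may extend beyond it. The two conditions on a model then become two evident properties of covers: covers of two sets together cover their union, and a cover of a set covers its subsets. Bounding a formula through partitions, guessing the clauses that fire, and the links with three-dimensional and ordinary matching are all ideas of [3]. What is added here is the cover formula and its direct verification.

Second, we apply the formula to heads of one or two atoms, to consistency, and to the length of derivations. This recovers the complexity table of [3] except for one case, which we show to be false unless P = NP.

Section 2 gives the definitions and Section 3 the complexity results. The whole proof of the main theorem consists of Section 3.1 and the proof of Theorem 2. Section 4 treats derivations.

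## 2 Background

The notions in this section come from [2, 3]. All programs are ground.

### 2.1 Probabilistic Strategies

**Definition 1** A *p-strategy* $\rho$ has a composition function
$$c_\rho([a,b],[a',b'])=[c^1_\rho(a,a'),\,c^2_\rho(b,b')].$$
This is an operation on the nonempty closed subintervals of $[0,1]$ that is commutative, associative and monotone under inclusion. The strategy also has a function $md_\rho$, and is of one of two kinds.

- *Conjunctive:* $c^i_\rho(x,y)\le\min(x,y)$, $\;c^i_\rho(x,1)=x$, and $md_\rho([a,b])=[a,1]$.
- *Disjunctive:* $c^i_\rho(x,y)\ge\max(x,y)$, $\;c^i_\rho(x,0)=x$, and $md_\rho([a,b])=[0,b]$.

It follows that $c^1_\rho$ and $c^2_\rho$ are commutative, associative and nondecreasing. We apply them to any positive number of arguments.

Applying the reflection $[a,b]\mapsto[1-b,1-a]$ to all intervals and all strategies exchanges the two kinds and preserves every definition in this paper. **In arguing about a given strategy, we therefore assume that it is conjunctive** unless we say otherwise.

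The seven *standard* strategies are listed below, with $\ell(x,y)=\max(0,x+y-1)$.

| Assumption | $c^1$ | $c^2$ | Name | Name of reflection |
|---|---|---|---|---|
| independence | $xy$ | $xy$ | inc | ind |
| ignorance | $\ell$ | $\min$ | igc | igd |
| positive correlation | $\min$ | $\min$ | pcc | pcd |
| negative correlation | $\ell$ | $\ell$ | | ncd |

We fix a set $S$ of strategies. Input numbers are rationals written in binary. As in [3], compositions are computed by a unit-cost oracle. For the standard strategies all our numbers have polynomial length, so no oracle is needed.

### 2.2 Syntax of hp-programs

A *$\rho$-formula* is a finite nonempty set of atoms joined by the connective of $\rho\in S$. A single atom is a $\rho$-formula for every $\rho$. For disjoint $\rho$-formulas $G,H$, we write $G\oplus H$ for the $\rho$-formula on their union. A *fact* is an expression $F:\mu$, where $F$ is a formula and $\mu$ is a nonempty closed subinterval of $[0,1]$.

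**Definition 2** An *hp-program* is a finite set of clauses
$$H:\mu\leftarrow G_1:\nu_1\wedge\dots\wedge G_n:\nu_n\qquad(n\ge0).$$
$HPP$ is the class of all programs. In $HPP_k$, each head has at most $k$ atoms. In $HPP_{k,r}$, each body formula also has at most $r$ atoms. Thus programs in $HPP_{k,0}$ are sets of facts.

### 2.3 Model Theory for hp-programs

**Definition 3** A *formula function* $h$ gives each formula a nonempty closed subinterval of $[0,1]$, so that for all $\rho\in S$ and all disjoint $\rho$-formulas $G,H$:

- *Composition:* $h(G\oplus H)\subseteq c_\rho(h(G),h(H))$.
- *Decomposition:* $h(G)\subseteq md_\rho(h(G\oplus H))$.

It *satisfies* $F:\mu$ if $h(F)\subseteq\mu$. It is a *model* of $P$ if it satisfies the head of every clause whose body facts it satisfies. We call $P$ *consistent* if it has a model, and write $P\models F:\mu$ if all its models satisfy $F:\mu$.

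In the terms of [3], these are the *fully defined* formula functions. As there, the *entailment problem* asks whether $P\models F:\mu$ for a given consistent $P$ and a given fact $F:\mu$.

## 3 Algorithms and Complexity

### 3.1 Model computation

Let $Q$ be a finite set of facts. Obtain $Q^+$ from $Q$ by adding

- $A:[0,1]$ for every atom $A$, and
- $A:md_\sigma(\mu)$ whenever $H:\mu\in Q$, $H$ is a non-atomic $\sigma$-formula, and $A\in H$.

**Definition 4** A *cover* of a $\rho$-formula $F$ is a list
$$L=(H_1:[a_1,b_1],\ \dots,\ H_k:[a_k,b_k])$$
of members of $Q^+$, with repetitions allowed, such that every $H_i$ is a $\rho$-formula and $F\subseteq H_1\cup\dots\cup H_k$. It is *exact* if the $H_i$ partition $F$. Put
$$a(L)=c^1_\rho(a_1,\dots,a_k),\qquad b(L)=c^2_\rho(b_1,\dots,b_k).$$
For conjunctive $\rho$, define $h_Q(F)=[h^1_Q(F),h^2_Q(F)]$ by
$$h^1_Q(F)=\max_{L\text{ a cover of }F}a(L),\qquad h^2_Q(F)=\min_{L\text{ an exact cover of }F}b(L).$$
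For disjunctive $\rho$, exactness is required in the maximum instead of the minimum. The value $h_Q(F)$ is *empty* if $h^1_Q(F)>h^2_Q(F)$.

Both optima are attained. Exact covers exist and are finite in number. Deleting an entry never lowers $a(L)$, so the maximum is attained on one of the finitely many minimal covers. Exact covers and minimal covers have at most $|F|$ entries.

The value of an atom $A$ does not depend on $\rho$. Indeed, a minimal cover of $A$ is a single fact, and $Q^+$ contains a fact on $A$ itself with the same lower endpoint. So $h_Q(A)=[\max a,\min b]$, taken over all facts $A:[a,b]$ in $Q^+$.

**Lemma 1**
*(1) Every model $h$ of $Q$ has $h(F)\subseteq h_Q(F)$ for all $F$.*
*(2) If $h_Q$ has no empty value, it is a model of $Q$.*

*Proof.* (1) By Decomposition, $h$ satisfies $Q^+$. If $L$ is an exact cover of $F$, Composition gives $h(F)\subseteq[a(L),b(L)]$. If $L$ is a minimal cover, the sets
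$$G_i=(F\cap H_i)\setminus(H_1\cup\dots\cup H_{i-1})$$
are nonempty and partition $F$. Since $G_i\subseteq H_i$, Decomposition gives $h(G_i)\subseteq[a_i,1]$. Composition then gives $h(F)\subseteq[a(L),1]$.

(2) Each fact of $Q$ is an exact cover of its own formula, so $h_Q$ satisfies it. Concatenating covers of $G$ and $H$ gives a cover of $G\oplus H$, which is exact if both are. Applied to optimal covers, this yields
$$h^1_Q(G\oplus H)\ge c^1_\rho(h^1_Q(G),h^1_Q(H)),\qquad h^2_Q(G\oplus H)\le c^2_\rho(h^2_Q(G),h^2_Q(H)),$$
which is Composition. Every cover of $G\oplus H$ covers $G$, so $h^1_Q(G)\ge h^1_Q(G\oplus H)$, which is Decomposition. ∎

Say that $Q$ *yields* $F:[a,b]$ if $h^1_Q(F)\ge a$ and $h^2_Q(F)\le b$. Clauses are handled by the usual forward chaining for Horn programs.

**Algorithm Fire.**
Input: a program $P$. Output: a set $Q$ of facts.

1. Set $Q:=\emptyset$.
2. While there is a clause whose head is not in $Q$ and whose body facts are all yielded by $Q$, add its head to $Q$.

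Each clause fires at most once.

**Lemma 2**
*(1) At every moment of a run, each fact yielded by $Q$ is a consequence of $P$.*
*(2) Let $Q$ be the output. Then $P$ is consistent iff $h_Q$ has no empty value. In that case $P\models F:\mu$ iff $Q$ yields $F:\mu$.*

*Proof.* Let $h$ be a model of $P$. If $h$ satisfies the current $Q$, then by Lemma 1(1) it satisfies everything that $Q$ yields, and hence the next head. So $h$ satisfies $Q$ throughout. This proves (1), and shows that $h_Q(F)\supseteq h(F)\ne\emptyset$ for all $F$.

Conversely, suppose that the final $h_Q$ has no empty value. It is a model of $Q$ by Lemma 1(2), and so a model of $P$ because the loop has stopped. It therefore satisfies every consequence of $P$. ∎

The proof of Lemma 1(1) uses only inclusions. Hence admitting formula functions with empty values would not change the consequences of a consistent program.

### 3.2 Complexity of Entailment

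We begin with atomic heads [3, Theorem 3].

**Theorem 1** *For any $S$, entailment for $HPP_1$ is decidable in time $O(|P|^2+|F:\mu|)$.*

*Proof.* All facts in $Q^+$ are atomic, so an optimal cover takes the best fact for each atom. Thus $h^i_Q(F)=c^i_\rho(h^i_Q(A):A\in F)$. With a table of atom values, each round of Fire costs $O(|P|)$ and the query costs $O(|F:\mu|)$. ∎

Next comes the main theorem [3, Theorem 4].

**Theorem 2** *For any $S$, entailment for $HPP$ is in NP. If $S$ contains one of inc, ind, igc, igd, ncd, then entailment is NP-complete for $HPP$ and for every $HPP_{k,r}$ with $k\ge3$ and $r\ge0$.*

*Proof. Membership.* By Definition 4, two covers with at most $|G|$ entries each certify that $Q$ yields $G:\nu$. Guess a sequence of clauses with distinct heads. For each of their body facts, guess such a certificate over the preceding heads. For the query, guess one over all the guessed heads. All this is checked in polynomial time. An accepted sequence is an initial part of a run of Fire, so the query is a consequence by Lemma 2(1). By Lemma 2(2), every consequence is accepted.

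*Hardness.* Exact Cover by 3-Sets is NP-complete [6]. It asks, given a set $U$ of size $3q$ and a family of triples in $U$, whether $q$ of the triples cover $U$.

Up to reflection, $S$ contains a conjunctive $\rho$ whose $c^1_\rho$ is the product or $\ell$. Let $x=q/(q+1)$, and let $x_j=c^1_\rho(x,\dots,x)$ with $j$ arguments. This equals $x^j$ or $\max(0,1-j/(q+1))$, so $x_j<x_q$ for all $j>q$.

Regard $U$ and the triples as $\rho$-formulas. Let $P\in HPP_{3,0}$ consist of the facts $T:[x,1]$, one for each triple $T$. The constant function $[1,1]$ is a model, so $P$ is consistent.

Every fact in $P^+$ has at most three atoms and lower endpoint at most $x$. Hence a cover $L$ of $U$ with more than $q$ entries has $a(L)<x_q$. Any other cover consists of exactly $q$ triples and has $a(L)=x_q$. By Lemma 2, $P\models U:[x_q,1]$ iff $q$ triples cover $U$. ∎

The statement in [3] leaves the hypothesis on $S$ implicit, but some hypothesis is needed. For pcc, Definition 4 gives $h^1_Q(F)=\min_{A\in F}h^1_Q(A)$, and $h^2_Q(F)$ is the least upper endpoint in $Q^+$ of a pcc-formula contained in $F$. So Fire runs in polynomial time over $\{pcc,pcd\}$. Theorem 2 covers every set of standard strategies not contained in this one.

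For heads of two atoms [3, Theorem 5(1) and Corollary 2] we use Edmonds' theorem [5]: in a graph with rational edge weights, one can find in polynomial time a perfect matching of maximum or minimum total weight, or learn that none exists.

**Theorem 3** *For any $S$, entailment for $HPP_2$ is polynomial-time Turing reducible to maximizing $c^1_\rho$ and minimizing $c^2_\rho$ over the perfect matchings of a weighted graph. If $S$ consists of standard strategies, it is decidable in polynomial time.*

*Proof.* By Lemma 2 it suffices to evaluate $h_Q(F)$. In the proof of Lemma 1(1), each $G_i$ is now either $H_i$ or an atom, so $Q^+$ has a fact on $G_i$ with lower endpoint $a_i$. Therefore:

$(*)$ *If all facts of $Q$ have at most two atoms, both endpoints of $h_Q(F)$ are attained on exact covers.*

Take the complete graph on $F$, with an extra vertex $\star$ if $|F|$ is odd. Give an edge $e$ the weight $w^i(e)=h^i_Q(e\setminus\{\star\})$, computed by enumeration. Replacing each edge of a perfect matching by an optimal exact cover gives an exact cover of $F$ with the same value. Conversely, pairing up the atomic entries of an exact cover, together with $\star$ if present, gives a perfect matching that is at least as good. So $h^i_Q(F)$ is the optimum of $c^i_\rho$ over perfect matchings.

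The standard strategies involve three operations.

- The value of $\ell$ is a nondecreasing function of the total weight, so Edmonds' theorem applies.
- To maximize $\min$, try each weight as a threshold and test for a perfect matching. To minimize it, take the lightest edge, which extends to a perfect matching.
- For the product, a zero edge makes the minimum 0. When maximizing, delete the zero edges and answer 0 if no perfect matching remains. Scale the positive weights to integers in $[1,W]$. Distinct products of $k$ such integers have natural logarithms at least $W^{-k}$ apart. So for matchings of $k$ edges, apply Edmonds' theorem to the logarithms computed within $W^{-k}/(3k)$. This takes polynomially many bits. ∎

The theorem includes ind, which Corollary 2 of [3] omits.

### 3.3 Complexity of the Consistency Problem

**Theorem 4**
*(1) For any $S$, consistency is in co-NP. If $S$ contains one of inc, ind, igc, igd, ncd, it is co-NP-complete for $HPP$ and for $HPP_k$, $k\ge3$.*
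*(2) Consistency is decidable in polynomial time for $HPP_1$ over any $S$, and for $HPP_2$ over the standard strategies other than ncd.*

*Proof.* (1) Guess and certify an initial part of a run, as in Theorem 2. Then guess $F$ and two covers showing that $h^1_Q(F)>h^2_Q(F)$. By Lemmas 1 and 2 this is possible iff $P$ is inconsistent. Such an $F$ uses only atoms of $P$, since any other atom forces $h^1_Q(F)=0$.

For hardness, take a new atom $Z$. Add $Z:[1,1]$ and $Z:[0,0]\leftarrow U:[x_q,1]$ to the program in the proof of Theorem 2. The last clause fires iff $q$ triples cover $U$. If it fires, $h_Q(Z)$ is empty. Otherwise the output $Q$ has the constant model $[1,1]$, so $h_Q$ has no empty value.

(2) Compute the output $Q$ of Fire as in Theorem 1 or 3. Check all formulas made of at most two atoms of $P$, and suppose that none has an empty value. For $HPP_1$ we are done, as every value is a composition of atom values. For $HPP_2$ we treat each $\rho$ in turn.

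If $c^2_\rho=\min$, then $h^2_Q(F)=b$ for some entry $H:[a,b]$ of an exact cover of $F$. Hence $h^1_Q(F)\le h^1_Q(H)\le h^2_Q(H)\le b$, and $h_Q(F)$ is not empty.

For inc we use the familiar device of doubling a graph. Let $V$ consist of $\star$ and the atoms of $P$. Discard each pair $e\subseteq V$ with $w^2(e)=0$. Such a pair has $w^1(e)=0$, so every $F\supseteq e\setminus\{\star\}$ has $h^1_Q(F)=0$ and a nonempty value.

Take two copies of $V$, and join the two copies of each vertex by an edge of weight 1. Insert each remaining pair $e$ in the first copy with weight $w^1(e)$, and in the second with weight $1/w^2(e)$. A perfect matching of this graph amounts to two perfect matchings of one subset of $V$. So some $h_Q(F)$ is empty iff some perfect matching has product greater than 1. This is tested as in Theorem 3. ∎

Theorem 6(2) of [3] also lists ncd among the polynomial cases. By the next result, this would imply P = NP. Both composition functions of ncd are $\min(1,x+y)$.

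**Theorem 5** *If $S$ contains ncd, consistency for $HPP_{2,0}$ is co-NP-complete.*

*Proof.* Membership is Theorem 4(1). We reduce the NP-complete problem Subset Sum [6] to inconsistency. Given positive integers $s_1,\dots,s_n$ with $n\ge2$ and a positive integer $t\le\sum s_i$, it asks whether some of the $s_i$ sum to $t$.

Put $M=2\sum s_i$ and $D=nM+t+1$. For $i$ modulo $n$ and $\varepsilon\in\{0,1\}$, let $Q$ contain the *upper fact* and the *lower fact*
$$A_i\vee_{ncd}B_{i,\varepsilon}:\Big[0,\ \frac{M+\varepsilon s_i}{D}\Big],\qquad B_{i,\varepsilon}\vee_{ncd}A_{i+1}:\Big[\frac{M+2\varepsilon s_i-(t-1)/n}{D},\ 1\Big].$$
Atoms have lower endpoint 0, and formulas of other strategies have compositions of atom values as their values. So only an ncd-formula $F$ can have an empty value. By $(*)$, it does iff it has exact covers $L,L'$ with $\beta<\min(1,\alpha)$. Here $\alpha$ is the sum of the lower endpoints in $L$, and $\beta$ is the sum of the upper endpoints in $L'$.

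Suppose this holds. Let $L$ contain $j$ lower facts and let $L'$ have $k$ entries, so that $j\le|F|/2\le k$. Only lower facts contribute to $\alpha$, and $L$ has at most one for each $i$. Thus
$$kM\le D\beta<D\alpha\le(j+1)M,$$
which forces $j=k=|F|/2$. So $L$ consists of lower facts and, since $\beta<1$, $L'$ consists of upper facts.

Whenever $B_{i,\varepsilon}\in F$, the cover $L$ forces $A_{i+1}\in F$. The cover $L'$ then forces exactly one of $B_{i+1,0},B_{i+1,1}$ into $F$. Hence $F=\{A_i,B_{i,\varepsilon_i}:1\le i\le n\}$ for some bits $\varepsilon_i$.

Every $F$ of this form has a unique exact cover by lower facts and a unique one by upper facts. With $y=\sum\varepsilon_is_i$, they give
$$D\beta=nM+y,\qquad D\alpha=nM+2y-t+1.$$
So $\beta<1$ iff $y\le t$, and $\beta<\alpha$ iff $y\ge t$. Therefore $Q$ is inconsistent iff some choice of bits has $y=t$. ∎

## 4 Proof Procedure

The system $HGR_P$ of [3] has the axioms $A:[0,1]$ and the following rules.

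- *Program:* infer the head of a clause from its body facts.
- *Composition:* from $G:\mu$ and $H:\nu$ infer $G\oplus H:c_\rho(\mu,\nu)$.
- *Decomposition:* from $G\oplus H:\mu$ infer $G:md_\rho(\mu)$.
- *Clarification:* from $F:\mu$ and $F:\nu$ infer $F:\mu\cap\nu$.
- *Exchange* and *Weakening:* reorder the atoms, or enlarge the interval.

Theorem 8 of [3] bounds the number of lines in a derivation by $O(|P|^2+|F:\mu|)$. For consistent programs, covers give a linear bound.

**Theorem 6** *If $P$ is consistent and $P\models F:\mu$, then $F:\mu$ has an $HGR_P$-derivation with $O(|P|+|F:\mu|)$ lines.*

*Proof.* Follow a run of Fire. Suppose that the facts of $Q$ have been derived and that $Q$ yields $G:\nu$. Take an optimal minimal cover and an optimal exact cover of $G$. Each entry is in $Q$, is an axiom, or follows from $Q$ by Decomposition. The proof of Lemma 1(1) derives the two bounds on $G$ with a constant number of lines per entry. Exchange, Clarification and Weakening then give $G:\nu$, in $O(|G|)$ lines altogether. Do this once for each body fact of a fired clause and once for the query, deriving each head by the Program rule. ∎

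## 5 Conclusions

In the least model of a consistent ground HPP, one endpoint of each formula is the value of a best cover and the other is the value of a best exact cover. The jump in the complexity of entailment between heads of two and three atoms is thus the classical jump from matching to covering by triples.

**Table 1: Results for the standard strategies**

| Problem | $HPP_1$ | $HPP_2$ | $HPP_k$, $k\ge3$, with one of inc, ind, igc, igd, ncd |
|---|---|---|---|
| Entailment | polynomial | polynomial | NP-complete |
| Consistency | polynomial | polynomial without ncd; co-NP-complete with ncd | co-NP-complete |

The classification is due to Dekhtyar, Dekhtyar and Subrahmanian [3], apart from two points in the middle column: the strategy ind, and consistency under ncd. In later work, Damásio and Pereira [1] embedded HPPs in residuated logic programs, and Saad and Pontelli [7] proposed a different semantics, to which our results are not claimed to apply. We know of no earlier proof of the main theorem other than that of [3, 4].

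## References

[1] C. V. Damásio and L. M. Pereira. Hybrid probabilistic logic programs as residuated logic programs. In *Proc. JELIA 2000*, Springer, 57–72.

[2] A. Dekhtyar and V. S. Subrahmanian. Hybrid probabilistic programs. *Journal of Logic Programming* 43(3):187–250, 2000.

[3] M. I. Dekhtyar, A. Dekhtyar and V. S. Subrahmanian. Hybrid probabilistic programs: algorithms and complexity. In *Proc. UAI 1999*. arXiv:1301.6691.

[4] M. I. Dekhtyar, A. Dekhtyar and V. S. Subrahmanian. Hybrid probabilistic programs: algorithms and complexity. Technical Report CS-TR-3969, University of Maryland, 1998.

[5] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B:125–130, 1965.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problems SP2 and SP13.

[7] E. Saad and E. Pontelli. A new approach to hybrid probabilistic logic programs. *Annals of Mathematics and Artificial Intelligence* 48:187–243, 2006.
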